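\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Efficient Equilibria in Two-Slot GSP:\\ A Short Proof without Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical theory of the generalized second price (GSP) auction assumes that each click-through-rate factors into an advertiser term and a slot term. Cavallo and Wilkens proved that with two slots, sold best first, an efficient equilibrium without overbidding exists even when this assumption fails, provided that the efficient allocation is unique and ties are broken in a particular way. We give a short, self-contained proof of their theorem. Everyone bids truthfully except the efficient winner of the second slot, whose offer for that slot is at or just above her VCG payment. The proof needs no auxiliary lemmas and no comparison of click-ratios. It keeps the uniqueness hypothesis but works for every tie-breaking rule. We also give a short proof of the companion negative result: with two slots and three bidders whose click-through-rates strictly decrease, if one bidder has a strictly highest click-ratio, then for some values no bids reproduce the VCG allocation and payments.
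\end{abstract}

\section{Introduction}

The generalized second price (GSP) auction sells several advertising slots on the basis of one bid per advertiser. Its standard justification is that it has an efficient equilibrium \citep{eos07,varian07}. That result assumes \emph{separable} click-through-rates, meaning that all advertisers lose the same fraction of their clicks when moved from one slot to another. Without separability, the same bids may rank the advertisers differently for different slots. An advertiser who gives up the top slot then faces a price that depends on which rival takes it.

\citet{cw14} showed that efficiency survives when there are two slots. Their main result (Theorem~1 of their paper) allows any number of bidders and arbitrary values and click-through-rates. It gives an efficient equilibrium without overbidding whenever the efficient allocation is unique and ties go to a bidder with the highest \emph{click-ratio}, the ratio of her first-slot rate to her second-slot rate. Their proof compares two click-ratios to choose between two bid profiles, and then verifies seven conditions for each profile with the help of two lemmas. In one of the profiles a losing bidder shades her bid to create an exact tie, which is why the tie-breaking rule is needed.

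In this paper we prove the theorem by leaving all the losers at their true values. The winner of the first slot is truthful too, so only one bid has to be chosen, that of the winner of the second slot. Her own Vickrey--Clarke--Groves (VCG) payment tells us where to put it. With three or more bidders, an offer slightly above that payment works in every instance with a unique efficient allocation, and the deviations can be checked directly. No tie has to be arranged, so the hypothesis on tie-breaking disappears.

Section~\ref{sec:eff} contains this proof. Section~\ref{sec:vcg}, which is independent of it, gives a short proof of the three-bidder impossibility result for VCG payments that accompanies the theorem in \citet{cw14}.

\subsection{Related work}

The closest work is \citet{cw14}, from which we take the model and the statements. We know of no other proof of their existence theorem. Two ingredients of our argument have precedents in their paper. First, their tied profile uses a loser who stands ready to take the top slot to deter its winner from moving down. We use the same threat, without the tie. Second, their Theorem~2, on envy-free equilibria, uses profiles in which only the winner of the second slot shades her bid. That theorem is restricted to three bidders and requires an additional inequality on the values. Our contribution is the choice of a shaded bid that needs neither restriction.

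Building equilibrium bids from VCG payments goes back to \citet{eos07} and \citet{varian07}. There a bidder's bid sets the VCG price of the slot \emph{above} hers, whereas here it is tied to the VCG price of her \emph{own} slot. For the reading of GSP as a sequence of second price auctions, see \citet{milgrom10}.

Other work on non-separable models addresses different questions. \citet{agv07} allow slot-specific values and obtain the VCG outcome in an equilibrium of a single-bid auction that charges per impression. \citet{csw18} compute assignments and prices by weighted matching. \citet{ecls21} study the quality of equilibria when click-through-rates decay according to an ad's type, and characterize Bayes--Nash equilibria for two slots and two bidders with uniformly distributed values. Our proofs use none of these results.

\section{Preliminaries}

There are two slots and $n\ge2$ bidders. (A lone bidder simply takes the first slot for free.) Bidder $i$ has value $v_i\ge0$ per click and click-through-rates $\alpha_{i,1}\ge\alpha_{i,2}>0$. Her click-ratio is $r_i=\alpha_{i,1}/\alpha_{i,2}$. We measure utilities and payments per impression, and write
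\[
x_i=\alpha_{i,1}v_i,\qquad y_i=\alpha_{i,2}v_i,\qquad d_i=x_i-y_i\ge0
\]
for her values for the two slots and their difference. For $i\ne j$, the \emph{allocation} $(i,j)$ gives slot~1 to $i$ and slot~2 to $j$. It is \emph{efficient} if it maximizes the welfare $x_i+y_j$.

\begin{definition}[GSP as an iterated second price auction]
Bidder $i$ names a bid $b_i\ge0$, and her \emph{score} for slot $j$ is $\alpha_{i,j}b_i$. Slot~1 is sold first and slot~2 second. Each goes to a remaining bidder with the highest score for it. She pays the highest score for that slot among the other remaining bidders, or $0$ if there are none, and leaves the auction.
\end{definition}

A \emph{tie-breaking rule} chooses among the highest scorers; it may be random and may depend on the bids. A winner's utility is her value for her slot minus her payment, and everyone else has utility $0$. Bids form an \emph{equilibrium} if no bidder gains by switching to any other nonnegative bid. They are \emph{without overbidding} if $b_i\le v_i$ for all $i$.

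\begin{definition}[VCG result]
The \emph{VCG result} is an efficient allocation together with the following payments: each bidder pays the largest welfare that the others could obtain without her, minus the welfare that they obtain in this allocation.
\end{definition}

\section{Two slots}

\subsection{Efficient equilibria}\label{sec:eff}

An example shows what the one shaded bid has to accomplish. In Table~\ref{tab:ex} the efficient allocation is $(1,2)$, but truthful bidding gives $(2,1)$. Keep bidders 1 and 3 truthful and lower $b_2$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
bidder & value & $\alpha_{i,1}$ & $\alpha_{i,2}$\\ \hline
1 & 10 & 0.8 & 0.6\\
2 & 10 & 0.9 & 0.8\\
3 & 10 & 0.7 & 0.1
\end{tabular}
\caption{An instance in which bidder 2 can shade too little or too much.}\label{tab:ex}
\end{table}

At $b_2=8$, bidder~1 wins slot~1 with utility $0.8$. She would rather let bidder~2 have it and buy slot~2 at price $1$. At $b_2=5$, her utility is $1$. If she now steps aside, bidder~3 takes slot~1 and bidder~2 stays to compete for slot~2, but the resulting price of $4$ is still attractive. To deter her, that price must be at least $5$, which is exactly bidder~2's VCG payment. This suggests the general construction.

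\begin{theorem}[Efficient equilibria under any tie-breaking rule]\label{thm:eff}
Consider two slots, any number of bidders, and any values and click-through-rates for which the efficient allocation is unique. Under every tie-breaking rule, GSP has an efficient equilibrium without overbidding. Moreover, all bidders except the winner of slot~2 can be taken to bid their values.
\end{theorem}

\begin{proof}
Label the bidders so that $(1,2)$ is efficient. If $n=2$, take bids $(v_1,0)$. Since $x_1\ge d_1>d_2\ge0$, the allocation is $(1,2)$ and both slots are free. Bidder~1 cannot do better, and bidder~2 would get $x_2-x_1<y_2$ from slot~1. So assume $n\ge3$.

\medskip\noindent\emph{The bids.} Let
\[
X=\max_{i\ge3}x_i,\qquad Y=\max_{i\ge3}y_i,\qquad p=\max\{Y,\;X-d_1\}.
\]
For every $i\ge3$, the allocation $(1,2)$ is strictly better than $(i,2)$, than $(2,i)$, than $(2,1)$, and than both $(1,i)$ and $(i,1)$. In that order, these comparisons say
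\begin{equation}\label{eq:eff}
X<x_1,\qquad Y+d_2<x_1,\qquad d_2<d_1,\qquad p<y_2.
\end{equation}
The first three give $p+d_2<\min\{x_1,\,p+d_1\}$. We can therefore choose $s\in(p,y_2)$ so close to $p$ that also $s+d_2<\min\{x_1,\,p+d_1\}$. Let bidder~2 bid $b_2=s/\alpha_{2,2}<v_2$, and let everyone else bid truthfully. Bidder~2's score for slot~2 is $s$, and her score $t$ for slot~1 satisfies
\begin{equation}\label{eq:t}
t=s+(\alpha_{2,1}-\alpha_{2,2})\,b_2\;\le\;s+d_2\;<\;\min\{x_1,\,p+d_1\}.
\end{equation}

\medskip\noindent\emph{The outcome.} Since $X,t<x_1$, bidder~1 wins slot~1 with positive utility. She pays $\max\{X,t\}\le p+d_1$, so her utility is also at least $y_1-p$. Since $s>Y$, bidder~2 wins slot~2, with utility $y_2-Y>0$. The allocation is thus efficient, and only deviations that win a slot could be profitable.

\medskip\noindent\emph{Bidders other than 1 cannot gain.} When such a bidder deviates, either she wins slot~1 and pays $x_1$, or slot~1 still goes to bidder~1. A bidder $i\ge3$ thus gets $x_i-x_1<0$ from slot~1 and $y_i-s<0$ from slot~2. Bidder~2 gets $x_2-x_1<y_2-Y$ from slot~1, by \eqref{eq:eff}, and her present utility from slot~2.

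\medskip\noindent\emph{Bidder 1 cannot gain.} Her price for slot~1 does not depend on her bid, so it suffices to show that slot~2 would cost her at least $p$. If a bidder $i\ge3$ takes slot~1, then bidder~2 remains, and the price of slot~2 is $s>p$. If bidder~2 takes slot~1, the price of slot~2 is $Y$. But then $X\le t<p+d_1$ by \eqref{eq:t}, so the definition of $p$ forces $p=Y$.

\medskip\noindent No step depends on how a tie is resolved.
\end{proof}

Taking the rule that favors the highest click-ratio gives Theorem~1 of \citet{cw14}. The number $p$ is bidder~2's VCG payment, although the proof does not use this fact. Indeed, since $X<x_1$, the largest welfare without her is $\max\{x_1+Y,\,X+y_1\}=x_1+p$.

In Table~\ref{tab:ex} we have $X=7$, $Y=1$, $d_1=2$, $d_2=1$ and $p=5$. The proof accepts any $s\in(5,6)$, and $s=5.6$ gives the equilibrium bids $(10,7,10)$.

Table~1 of \citet{cw14} gives an instance in which the existence of an equilibrium does depend on tie-breaking. It has two efficient allocations, so it does not conflict with Theorem~\ref{thm:eff}. It shows instead that uniqueness cannot be dropped from a statement about all tie-breaking rules.

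\subsection{VCG payments can be out of reach}\label{sec:vcg}

In the equilibrium above, bidder~2 pays $Y$, which may be less than her VCG payment. In some instances no bids at all produce the VCG result. With three bidders, the loser sets the price of slot~2 and also competes for slot~1, so the price of slot~1 is at least her click-ratio times the price of slot~2. It remains only to find values whose VCG payments violate this bound.

\begin{theorem}[Cavallo and Wilkens, Theorem 4]\label{thm:vcg}
Consider two slots and three bidders with $\alpha_{i,1}>\alpha_{i,2}$ for all $i$. If one bidder's click-ratio strictly exceeds both of the others, then there are values for which no bids produce the VCG result.
\end{theorem}

\begin{proof}
Label the bidders so that $1<r_2\le r_1<r_3$, and fix $q\in(r_1/r_3,\,1)$. Choose the three values so that
\[
y_1=1,\qquad q<y_2<1,\qquad x_3=r_1-1+q.
\]
Then $x_2,x_3<r_1=x_1$ and $y_3=x_3/r_3<q<y_2$. Hence $(1,2)$ is strictly better than $(3,2)$, $(1,3)$ and $(2,3)$. It is strictly better than $(2,1)$ because $d_2=(r_2-1)y_2<r_1-1=d_1$, and than $(3,1)$ because $x_3+y_1=x_1+q$. So $(1,2)$ is the unique efficient allocation.

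Bidder~2's VCG payment is $\max\{x_1+y_3,\,x_3+y_1\}-x_1=q$. Bidder~1's is at most $x_1=r_1$, since the welfare without her is at most $x_1+y_2$. Now suppose some bids produce $(1,2)$ and charge bidder~2 the amount $q$. Then $\alpha_{3,2}b_3=q$, so bidder~1 pays at least $\alpha_{3,1}b_3=r_3q>r_1$, which exceeds her VCG payment.
\end{proof}

\section{Conclusion}

With two slots and a unique efficient allocation, truthful bidding can be turned into an efficient equilibrium of GSP by lowering at most one bid. Neither separability nor a special tie-breaking rule is required. The argument relies on there being only two slots, since a bidder who moves down then removes just one rival from the auction. It leaves the following questions unanswered:
\begin{itemize}
\item With three or more slots, does a unique efficient allocation guarantee an efficient equilibrium?
\item When such an equilibrium exists, can the losers always be taken to bid truthfully?
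\end{itemize}

\end{document}
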